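# The sample complexity of two-phase adaptive sampling for exact low-tubal-rank tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive tensor completion uses the entries already observed to decide which entries to observe next. A low-rank matrix with one incoherent side can be completed in two phases from a nearly optimal number of entries. In this work, we show that this fails for third-order tensors under the tensor singular value decomposition, and we measure the loss. Consider $n\times n\times n$ tensors of tubal-rank $r$ whose row leverage scores are bounded and whose column leverage scores are unknown. Up to logarithmic factors, the best two-phase scheme needs exactly $n^{7/3}$ entries when $r=1$, and exactly $\sqrt r\,n^{5/2}$ entries when $\log_2 n\le r\le n/20$. The lower bounds hold for every sampling rule and every recovery method. In contrast, $O(\log\log n)$ phases achieve exact recovery from $O(rn^2\log^4 n)$ entries.

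**Keywords:** Tensor completion; Adaptive sampling; Tensor leverage scores; Sample complexity

## 1. Introduction

Tensor completion is the problem of recovering a multiway array from a subset of its entries. For matrices, Candès and Recht [1] proved that uniform sampling suffices when the rank is low and both singular subspaces are incoherent. Krishnamurthy and Singh [2] showed that adaptive sampling needs incoherence on one side only. Chen, Bhojanapalli, Sanghavi and Ward [3] achieved this in two phases. A few random rows reveal the unknown leverage scores, and sampling by these scores completes an $n\times n$ matrix of rank $r$ and one-sided incoherence $\mu$ from $O(\mu rn\log^2n)$ entries. Eftekhari et al. [4] analyzed another two-phase method, with bounds that depend on the condition number.

For third-order tensors, we work with the tensor singular value decomposition (t-SVD) [5]. Exact completion under two-sided incoherence is known for uniform sampling [6] and for cross-concentrated sampling [7]. Liu et al. [8] sampled tubes adaptively, assuming one-sided incoherence of every Fourier slice. Following an earlier study of coherent tensors [9], Chen, Jiang, Hu, Yu and Ng [10] proved that $O(rn^2\log^2n)$ entries complete any $n\times n\times n$ tensor of tubal-rank $r$, provided that its tensor leverage scores are known. For unknown scores, they proposed a two-phase strategy and supported it numerically.

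This raises the question studied here: *how many entries does a two-phase strategy need?* Some assumption is necessary, since a tensor with a single nonzero entry has tubal-rank one. We make the assumption under which two phases suffice for matrices, namely that the scores on one side are bounded. Our contributions are as follows.

- We prove that every two-phase scheme needs polynomially more entries than the degrees of freedom, even at tubal-rank one.
- We give two-phase schemes that match these lower bounds up to logarithms. The resulting complexities are $n^{7/3}$ for $r=1$ and $\sqrt r\,n^{5/2}$ for $\log_2 n\le r\le n/20$.
- We show that $O(\log\log n)$ phases restore the sample size $rn^2$, up to logarithms.

Rounds of adaptivity have also been studied for general linear measurements. Kacham and Woodruff [11] proved lower bounds for noisy matrix sensing. Andoni et al. [12] recovered vectors that are sparse on average in logarithmically many rounds. Our observations are single entries without noise, and we know of no earlier separation of this kind between matrix and tensor completion.

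Sect. 2 fixes the notation. Sect. 3 states and proves the results, and Sect. 4 discusses their limits. Three technical lemmas are proved in the Appendix.

## 2. Notations and preliminaries

Throughout, $n$ is sufficiently large, $[n]=\{1,\dots,n\}$, and
$$\omega=\exp(2\pi\sqrt{-1}/n),\qquad R=rn,\qquad L=\lceil 6\log_2n\rceil .$$
The third index of a tensor ranges over $\mathbb Z_n$. The Fourier slices of $\mathcal M$ are defined by $\mathcal M_{ijk}=\sum_{f\in\mathbb Z_n}\widehat{\mathbf M}_f(i,j)\,\omega^{fk}$. The tubal-rank is the largest rank of a Fourier slice. We write $U_f$ for the column space of $\widehat{\mathbf M}_f$ and $\mathbf P_f$ for the orthogonal projector onto $U_f$.

**Definition 1** *(Row-incoherent tensors).* For $1\le r\le n$ and $\mu\ge1$, the class $\mathbb M(n,r,\mu)$ consists of the real $n\times n\times n$ tensors of tubal-rank at most $r$ such that
$$\mu_i:=\frac1r\sum_f\|\mathbf P_f\mathbf e_i\|^2\le\mu\qquad\text{for all } i\in[n].$$

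When every Fourier slice has rank $r$, the number $\mu_i$ is the row leverage score of [10, Definition 13]. Otherwise it is at most the score given by any reduced t-SVD. The column scores are unrestricted.

**Definition 2** *(Phases).* A $t$-phase scheme with budget $m$ observes sets of entries $\Omega_1,\dots,\Omega_t$, at most $m$ entries in all, and outputs a tensor. Each set may depend on a random seed and on the values seen in earlier phases. We denote by $m_t(n,r,\mu)$ the least budget with which some scheme recovers each $\mathcal M\in\mathbb M(n,r,\mu)$ exactly with probability at least $2/3$.

**Definition 3** *(Shifts and pivot counts).* Let $x_j(i,k)=\mathcal M_{ijk}$ be the $j$-th tensor column, and let $(Sx)(i,k)=x(i,k+1)$. For $J\subset[n]$, let $\mathbb U_J$ be the complex span of all $S^\tau x_j$ with $j\in J$, and put $\mathbb U=\mathbb U_{[n]}$. For nonnegative integers $\beta=(\beta_j)_{j\in J}$, define
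$$\delta_J(\beta)=\dim\mathbb U_J-\dim\operatorname{span}\{S^\tau x_j:\ j\in J,\ 0\le\tau<\beta_j\}.$$
Given an order on $J$, the *pivot count* of $j$ is the number of $f$ for which column $j$ of $\widehat{\mathbf M}_f$ lies outside the span of the earlier columns in $J$.

In Fourier coordinates, $\mathbb U=\bigoplus_fU_f$, so $\dim\mathbb U\le R$. We use three elementary facts.

**(F1)** The Vandermonde matrix $(\omega^{fk})$, with one index ranging over $q$ distinct residues and the other over $s$ consecutive integers, has rank $\min\{q,s\}$. Hence a sequence with at most $s$ nonzero Fourier coefficients is determined by $2s$ consecutive terms. Prony's method computes it.

**(F2)** For $A\subset[n]$,
$$\sum_f\dim\{\mathbf u\in U_f:\operatorname{supp}\mathbf u\subset A\}\le\sum_f\sum_{i\in A}\|\mathbf P_f\mathbf e_i\|^2\le\mu r|A| .$$

**(F3)** Pivot counts satisfy $\sum_j\beta_j=\dim\mathbb U_J$ and $\delta_J(\beta)=0$. Indeed, modulo all shifts of the earlier columns, the shifts of $x_j$ span a space of dimension $\beta_j$, and the first $\beta_j$ shifts form a basis of it.

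## 3. Main results

**Theorem 1.** *There is a universal constant $c>0$ such that, for $\mu\ge10$,*
$$m_2(n,1,\mu)\ge \frac{c\,n^{7/3}}{\log^{1/3}n},\qquad m_2(n,r,\mu)\ge c\sqrt r\;n^{\frac52-\frac1{2r}}\quad(2\le r\le n/20).$$

**Theorem 2.** *For all $r$ and $\mu$,*
$$m_2(n,r,\mu)=O\big(\mu rn^2\log n+n^{5/2}\sqrt{r\log n}\big),\tag{1}$$
$$m_2(n,r,\mu)=O\big(\mu r^3\,n^{\frac52-\frac1{4r+2}}\log^2n\big).\tag{2}$$

**Theorem 3.** *For $t=3\lceil\log_2\log_2(4n)\rceil$, we have $m_t(n,r,\mu)=O(\mu rn^2\log^4n)$.*

**Remark 1.** Fix $\mu\ge10$. For $r=1$, the exponent in (2) is $7/3$. For $\log_2n\le r\le n/20$, Theorem 1 and (1) differ by a factor $O(\log n)$. For every fixed $r$, the exponent is $5/2-\Theta(1/r)$.

**Remark 2.** The difference from matrices comes from the averaging over $f$ in the tensor leverage scores. If each Fourier slice were $\mu$-incoherent, then $O(\mu r\log n)$ random tensor rows would reveal all the column scores, by the argument of [3]. A bounded average allows each slice to be concentrated on its own few rows.

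### 3.1. Proof of Theorem 1

The proof proceeds by **(i)** showing that the budget must be large if one special column is invisible in the first phase, and **(ii)** constructing tensors in which it is invisible.

Put $h=\lfloor n/8\rfloor$. We construct complex tensors $\mathcal X$ supported on rows and columns in $[h]$ and on frequencies in $[3h]$. Call $\mathcal X$ *admissible* if its slices have rank at most $r$ and $\sum_f\|\mathbf P_f\mathbf e_i\|^2\le5r$ for every $i$. Since $3h<n/2$, the real tensor $2\operatorname{Re}\mathcal X$ then belongs to $\mathbb M(n,r,10)$ and determines $\mathcal X$. It therefore suffices to consider a two-phase scheme with budget $m$ that observes entries of any admissible $\mathcal X$ and recovers it with probability at least $2/3$.

**The mask.** Let $r\le s\le h$ and $b=r\lfloor h/s\rfloor$, so that $rh/(2s)\le b\le h$. Choose a uniform $b$-subset $J\subset[h]$. Take $\lfloor h/s\rfloor$ disjoint blocks of $s$ consecutive frequencies in $[h]$, and assign the columns of $J$ to them in increasing order, $r$ columns per block.

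At each frequency of a block, draw its $r$ columns independently and uniformly from small balls in $\mathbb C^h$, centered at $r$ distinct Fourier vectors of length $h$. All other columns are zero. For a small enough radius, $\|\mathbf P_f\mathbf e_i\|^2\le2r/h$. This random tensor, the *mask*, thus contributes at most $2r$ to the sum in the definition of admissibility.

Choose a target $(i^*,j^*)$ uniformly in $[h]\times J$. Call a row $i\in[h]$ *shallow* if $\Omega_1$ contains at most $s$ entries of the tube $(i,j^*)$. Let $D$ be the set of the other rows in $[h]$. The target is uniform on $[h]^2$ and independent of $\Omega_1$, so
$$\mathbb E|D|\le\frac m{hs},\qquad\mathbb P[i^*\in D]\le\frac m{h^2s}.\tag{3}$$
By (F1), *every tensor supported on the shallow tubes of column $j^*$ agrees on $\Omega_1$ with an element of the linear span of the masks.*

**Proposition 1.** *Let $\lambda$ be a finitely valued random variable that includes $J$. Suppose that, given $\lambda$, the target is uniform on $[h]\times J$. Let $\mathcal G$ and $\mathcal H$ be random tensors with the following properties.*

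1. *Given $\lambda$, the tensor $\mathcal G$ is independent of $(i^*,j^*,\mathcal H)$ and has a density on a linear space $\mathbb G_\lambda$.*
2. *$\mathcal H$ is a tensor determined by $(\lambda,j^*)$, plus $\sum_{f\in F}\gamma_f\omega^{fk}$ on the target tube. Here $F$ is a fixed set of $d$ frequencies, and the $\gamma_f$ are drawn independently and uniformly from the disc $|\gamma|\le1/n$.*
3. *With probability at least $3/4$, the tensor $\mathcal H$ agrees on $\Omega_1$ with an element of $\mathbb G_\lambda$.*

*If $\mathcal G+\varepsilon\mathcal H$ is admissible for every $\varepsilon>0$, then $m\ge hbd/3$.*

**Proof.** Condition on the seed, $\lambda$, the target and $\mathcal H$. The restriction of $\mathcal G$ to $\Omega_1$ has a density on the restriction of $\mathbb G_\lambda$. On the event in property 3, adding $\varepsilon\mathcal H$ translates this density within that space. Translation is continuous in $L^1$. Hence the first-phase observations of $\mathcal G$ and of $\mathcal G+\varepsilon\mathcal H$ have total variation distance tending to zero as $\varepsilon\to0$. The same then holds for the sets $\Omega_1\cup\Omega_2$.

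On input $\mathcal G$, this set is independent of the target given $\lambda$. It contains $d$ or more entries of the target tube with probability at most $m/(hbd)$. By dominated convergence, the corresponding probability on input $\mathcal G+\varepsilon\mathcal H$ is at most $1/4+m/(hbd)+o(1)$.

Now fix everything except $\gamma\in\mathbb C^d$. Consider one of the finitely many sample sets with fewer than $d$ entries in the target tube. Its values form an affine function of $\gamma$ with a nontrivial kernel. In each fiber, there is at most one $\gamma$ on which the scheme uses this set and answers correctly. Such successes have probability zero. Letting $\varepsilon\to0$ gives $2/3\le1/4+m/(hbd)$. □

**The case $r\ge2$.** We split each hidden coefficient among $r$ rows, in the manner of secret sharing [13]. Put
$$\eta=(20h)^{-1/r},\qquad s=\big\lceil\sqrt{rh/\eta}\,\big\rceil,\qquad d=h.$$
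The convex function $r\mapsto r(20h)^{1/r}$ is at most $h$ at $r=2$ and at $r=h/2$. Hence $r\le s\le h$.

Let $\pi$ be a uniform permutation of $[h]$, and put $\lambda=(J,\pi)$. For $o\in[h]$, let $T_o=\pi(\{o,\dots,o+r-1\})$, with indices modulo $h$. Let $Z_o$ be the space of vectors supported on $T_o$ whose coordinates sum to zero.

The tensor $\mathcal G$ is the mask together with the following slices: at frequency $h+o$, each column in $J$ is drawn independently and uniformly from the unit ball of $Z_o$. The tensor $\mathcal H$ is supported on column $j^*$, and at frequency $h+o$ this column is $\mathbf 1_{T_o}+\gamma_{h+o}\mathbf e_{i^*}$.

Slice $h+o$ of $\mathcal G+\varepsilon\mathcal H$ has rank at most $r$. Its value of $\|\mathbf P_f\mathbf e_i\|^2$ is at most $1$ on $T_o$ and at most $n^{-2}$ elsewhere. Each row lies in $r$ of the sets $T_o$. The total is therefore at most $2r+r+1$, and the tensor is admissible.

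Suppose that $m\le\eta sh^2/20$. By (3), each of the events $|D|>\eta h$ and $i^*\in D$ has probability at most $1/20$. If $|D|\le\eta h$, then some $T_o$ lies inside $D$ with probability at most $h\eta^r=1/20$.

Outside these events, choose a shallow row $i_o\in T_o$ for each $o$, and write
$$\mathbf 1_{T_o}+\gamma_{h+o}\mathbf e_{i^*}=(\mathbf 1_{T_o}-r\mathbf e_{i_o})+(r\mathbf e_{i_o}+\gamma_{h+o}\mathbf e_{i^*}).$$
The first term lies in $Z_o$. The second is supported on shallow rows, where the mask absorbs it. Thus property 3 holds, and Proposition 1 applies. In all cases,
$$m\ge\min\Big\{\frac{\eta sh^2}{20},\ \frac{rh^3}{6s}\Big\}\ge c\sqrt r\,n^{\frac52-\frac1{2r}}.$$

**The case $r=1$.** Here we hide the special column behind a component shared by all the masked columns. Put
$$s=\lceil(h/L)^{1/3}\rceil,\qquad d=\lfloor h/(Ls)\rfloor .$$
Fix algebraically independent numbers $\theta_{io}\in(0,1/n)$ for $i,o\in[h]$. Let $\pi$ be a uniform permutation of $[h]$ and $E$ an independent uniform $d$-subset of $[h]$. Put $\lambda=(J,\pi,E)$.

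The tensor $\mathcal G$ is the mask together with the slices $\mathbf u_o\mathbf v_o^\top$ at frequencies $h+o$, $o\in[h]$, where
$$\mathbf u_o=\mathbf e_{\pi(o)}+\sum_{i\in E}\theta_{io}\mathbf e_i$$
and the $\mathbf v_o$ are independent and uniform in the unit ball of $\mathbb C^J$. The tensor $\mathcal H$ is supported on column $j^*$. At frequency $2h+o$, $o\in[d]$, this column is $\mathbf 1_E+\gamma_{2h+o}\mathbf e_{i^*}$.

All slices have rank at most one. The three frequency bands contribute at most $2$, $1+h/n^2$ and $(n+1)^2/(n-1)^2$ to each row, so the tensor is admissible. We need the following lemma.

**Lemma 1.** *Fix $D\subset[h]$ and $\Gamma\subset[h]\times\mathbb Z_n$ with $|D|\le h/4$ and $|\Gamma|\le h/(2L)$. With probability at least $1-n^{-5}$ over $\pi$, the matrix $(\theta_{io}\omega^{(h+o)k})$, with rows $(i,k)\in\Gamma$ and columns $o$ such that $\pi(o)\notin D$, has full row rank.*

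Suppose that $m\le sh^2/40$, and let $\Gamma=\{(i,k):i\in E,\ (i,j^*,k)\in\Omega_1\}$. Then $\mathbb E|\Gamma|\le md/h^2$. By (3) and Markov's inequality, the events $|D|>h/4$, $|\Gamma|>h/(2L)$ and $i^*\in D$ have probabilities at most $1/10$, $1/20$ and $1/40$. The permutation $\pi$ is independent of $(D,\Gamma)$. Hence, with probability at least $3/4$, the row $i^*$ is shallow and the conclusion of Lemma 1 holds.

On this event, use only the indices $o$ with $\pi(o)$ shallow. Choose their coefficients in column $j^*$ so that the $\theta$-terms reproduce $\mathcal H$ on $\Gamma$. On $\Omega_1$, the remaining discrepancy lies in the rows $\pi(o)$ and $i^*$. These rows are shallow, so the mask absorbs it. Proposition 1 applies, and in all cases
$$m\ge\min\{sh^2/40,\ hbd/3\}\ge c\,n^{7/3}\log^{-1/3}n.$$
This proves Theorem 1. □

**Remark 3.** Rank-deficient slices play no role in the lower bounds. In both constructions, the rank of each slice is almost surely a fixed number. On the unused $n-h$ rows and columns, add fixed projectors onto discrete cosine vectors to raise every rank to exactly $r$. The new rows have scores at most $2n/(n-h)<3$.

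### 3.2. Two-phase adaptive sampling

For the upper bounds, it suffices to obtain success probability $4/5$ and to bound the expected number of samples. Stopping at ten times that bound loses probability at most $1/10$.

A *window* of length $s$ in row $i$ is a set $\{i\}\times\{k,\dots,k+s-1\}$. A *window pattern* of length $s$ on $I\subset[n]$ consists of $L$ independent, uniformly placed windows in each row of $I$.

**Lemma 2.** *For every $I\subset[n]$ and $s\ge1$, there is a nonrandom set $E(I,s)\subset I$ of size at most $R/s$ with the following property. With probability at least $1-n^{-4}$, every $x\in\mathbb U$ that vanishes on a window pattern of length $s$ on $I$ vanishes on all rows of $I\setminus E(I,s)$. If $I=[n]$ and $s\ge\mu r$, then $E(I,s)=\emptyset$.*

We draw one window pattern $W_0$ of length $\lceil\mu r\rceil$ on $[n]$. From now on, we condition on the event that restriction to $W_0$ is injective on $\mathbb U$.

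To *read column $j$ on $W$ to depth $d_j$* is to observe $(S^\tau x_j)|_W$ for $0\le\tau\le d_j$. For a window pattern of length $s$ on $I$, this costs at most $L|I|(s+d_j)$ entries.

After reading the columns of $J$, order the pairs $(j,\tau)$ by $\tau-d_j$, breaking ties by $j$. Call $j$ *open* if none of its observed vectors is a linear combination of earlier observed vectors. If $j$ is not open, its first dependent index $\tau_j$ gives known coefficients $c_{l\tau}$ such that
$$z_j=S^{\tau_j}x_j-\sum_{(l,\tau)\text{ before }(j,\tau_j)}c_{l\tau}S^\tau x_l\ \in\mathbb U\quad\text{vanishes on }W.\tag{4}$$
This search for first dependencies is the classical construction of Kronecker indices in linear systems theory [14].

**Lemma 3.** *Let $C\subset J$ be the set of open columns.*

*(a) If $d_j=s\ge1$ for all $j$, then $|C|\le R/s$ and $\sum_{j\in J\setminus C}\tau_j\le R$.*

*(b) If $W=W_0$, then the samples and the columns in $C$ determine all columns in $J$. If also $d_j\ge\beta_j+s$ for all $j$ and some integer $s\ge0$, then $(s+1)|C|\le\delta_J(\beta)$.*

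**Proof of (1).** Read all columns on $W_0$ to depth $\lceil\sqrt{R/L}\rceil$. At most $\sqrt{RL}$ columns are open. Observe them entirely in the second phase, and apply Lemma 3(b). The cost is $O(\mu rLn^2+n^2\sqrt{RL})$. □

For small $r$, we do better by estimating pivot counts from a subset of the rows. Put
$$K=n^{r/(2r+1)},\qquad\rho=n^{-1/(2r+1)},$$
so that $\rho^r=1/K$ and $\rho n=K^2$.

---

**Algorithm 1.** Two-phase sampling with estimated pivot counts.

**Step 1 (first phase).** Read all columns on $W_0$ to depth $\lceil rK\rceil$, and let $J$ be the set of open columns. At the same time, include each row in a set $I$ independently with probability $\rho$. Draw a window pattern $W$ of length $s=\lceil R/K\rceil$ on $I$, and read all columns on $W$ to depth $s$.

**Step 2 (estimation).** Using only the columns of $J$, form the relations (4) on $W$, and let $C$ be the open set. Write $z_j=\sum_{l\in J}q_{lj}(S)x_l$ with polynomials $q_{lj}$, and put $\mathbf Q(\zeta)=(q_{lj}(\zeta))_{l,j\in J\setminus C}$. Let $\tilde\beta_j$ be the number of $f$ for which some left null vector of $\mathbf Q(\omega^f)$ has its first nonzero coordinate at $j$.

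**Step 3 (second phase).** On $W_0$, read the columns of $C$ to depth $n$, and read each $j\in J\setminus C$ to depth
$$d_j=\big\lceil4\mu r^2K\big(\tilde\beta_j+5K\ln(n+1)\big)\big\rceil.$$

**Output.** Use Lemma 3(b) to recover the columns of $J$, and then all columns.

---

**Proof of (2).** Lemma 3(a) gives $|J|\le n/K$ and $|C|\le K$. The polynomial $q_{jj}$ is monic of degree $\tau_j$. The other $q_{lj}$ have degree at most $\tau_j$, with strict inequality for $l>j$. Hence $\det\mathbf Q$ is monic of degree at most $R$. The nullity of $\mathbf Q(\omega^f)$ is at most the multiplicity of $\omega^f$ as a root, so $\sum_j\tilde\beta_j\le R$.

Step 1 therefore costs $O(\mu rKLn^2)$ entries in expectation, and Step 3 costs $O(\mu r^3KL^2n^2)$. This is the bound (2).

It remains to prove recovery. Condition on $W_0$, which fixes $J$. For a set $C'\subset J$ with $|C'|\le K$ and a column $j\in J\setminus C'$, let $F(C',j)$ be the set of frequencies at which column $j$ lies outside the span of the columns in $C'\cup\{l\in J:l<j\}$. Thus $|F(C,j)|$ is the pivot count of $j$ when $C$ is placed first. By (F3) and Lemma 3(b), it suffices to show that $d_j\ge|F(C,j)|$.

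Fix $(C',j)$. Greedily choose frequencies $f\in F(C',j)$, together with pairwise disjoint sets $T_f$ indexing row bases of $\widehat{\mathbf M}_f$, until none can be added. Suppose that $g$ frequencies are chosen, and let $A$ be the union of their bases. Then $|A|\le rg$. For every unchosen $f\in F(C',j)$, no row basis avoids $A$, so $U_f$ contains a nonzero vector supported on $A$. By (F2),
$$|F(C',j)|\le g+\mu r^2g\le2\mu r^2g.\tag{5}$$

The events $T_f\subset I$ are independent, and each has probability at least $1/K$. The number $X$ of them that occur satisfies $\mathbb Ee^{-X}\le e^{-g/(2K)}$. Hence
$$X\ge\frac g{2K}-4K\ln(n+1)\tag{6}$$
except with probability $(n+1)^{-4K}$. There are at most $(n+1)^{K+1}$ pairs $(C',j)$. So with probability $1-o(1)$, inequality (6) holds for all of them, and the conclusion of Lemma 2 holds for $W$.

Now take $C'=C$. Since $|E(I,s)|\le K$, at least $X-K$ of the disjoint bases lie in $I\setminus E(I,s)$, where every $z_l$ vanishes. At such a frequency $f$, the Fourier coefficient of $z_l$ belongs to $U_f$ and vanishes on a row basis. It is therefore zero:
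$$\widehat{\mathbf M}_f(:,J)\,\big(q_{l'l}(\omega^f)\big)_{l'\in J}=0\qquad(l\in J\setminus C).$$
Because $f\in F(C,j)$, the row space of $\widehat{\mathbf M}_f(:,J)$ contains a vector that vanishes on $C$ and has its first nonzero coordinate at $j$. Its restriction to $J\setminus C$ is a left null vector of $\mathbf Q(\omega^f)$. Hence $\tilde\beta_j\ge X-K$. Together with (5) and (6), this gives $d_j\ge|F(C,j)|$, and Theorem 2 follows. □

### 3.3. Multi-phase adaptive sampling

Doubling the depth on the open columns, much as in [12], would take $O(\log n)$ phases. We instead square the fraction of open columns every three phases, a schedule familiar from parallel comparison algorithms [15]. Put $N=\lceil\log_2\log_2(4n)\rceil$.

**Proposition 2.** *Given a nonempty set $J\subset[n]$, three phases produce a set $C\subset J$ such that, with probability at least $1-1/(10N)-Ln^{-3}$,*
$$|C|\le\frac{|J|^2}{2n}$$
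*and the samples and the columns in $C$ determine all columns in $J$. The expected cost is $O\big((L^3\sqrt{\mu NL}+\mu L)\,rn^2\big)$.*

**Proof.** Put $B=\lceil\sqrt{60\mu NL}\,R/|J|\rceil$ and $\Delta=10NLR/B$. The first two phases recover all but $\Delta$ rows, without identifying the exceptions. The third phase uses these rows to choose the depths.

*First phase.* For each scale $s\in\{B,2B,\dots,2^{L-1}B\}$, include each row in $I_s$ independently with probability $B/s$. Draw a window pattern $W_s$ of length $s$ on $I_s$. Extend each window forward by $Ls$ positions, and read the columns of $J$ on the extended pattern to depth $s$. The expected cost over all scales is $O(L^3nB|J|)$.

At the largest scale no column is open, because $S^n$ is the identity. Let $s_j$ be the smallest scale at which $j$ is not open, and let $z_j$ be its relation (4) at that scale. If $s_j>B$, then $j$ is open at scale $s_j/2$. Lemma 3(a) therefore gives
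$$\sum_{j\in J}s_j\le B|J|+2LR.\tag{7}$$

Call row $i$ *bad* if $i\in E(I_s\cup\{i\},s)$ for some $s$, and *good* otherwise. The set $I_s\cup\{i\}$ has the law of $I_s$ conditioned on containing $i$. Hence
$$\sum_i\mathbb P\big[i\in E(I_s\cup\{i\},s)\big]=\frac sB\,\mathbb E|E(I_s,s)|\le\frac RB .$$
By Markov's inequality, there are at most $\Delta$ bad rows, except with probability $1/(10N)$.

For the analysis, draw windows in the unselected rows as well. Except with probability $Ln^{-3}$, the conclusion of Lemma 2 holds for all the sets $I_s\cup\{i\}$.

Let $i$ be good. For $x\in\mathbb U$ vanishing on $W_s$, row $i$ of $x$ is then determined by its values on the $L$ windows in that row. The $i$-th rows of all such $x$ thus form a space of dimension at most $Ls$. For $s=s_j$, the $Ls+1$ arrays $z_j,Sz_j,\dots,S^{Ls}z_j$ vanish on $W_s$, so their $i$-th rows are linearly dependent. Consequently, *$z_j(i,\cdot)$ has at most $Ls_j$ nonzero Fourier coefficients.*

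*Second phase.* Observe the first $(2L+1)s_j$ entries of every tube $(i,j)$ with $j\in J$. By (7), this costs $O(Ln(B|J|+LR))$ entries.

Reconstruct each row in increasing order of $k$, and for equal $k$ in increasing order of $j$. Suppose that $i$ is good and that $x_j(i,k)$ is unobserved. The earlier entries give $z_j(i,u)$ for $0\le u<k-\tau_j$, which is at least $2Ls_j$ consecutive terms. By (F1), they determine $z_j(i,k-\tau_j)$, and (4) then gives $x_j(i,k)$.

Run this procedure on every row, entering zero whenever Prony's method fails. The result $\mathcal Y$ agrees with $\mathcal M(:,J,:)$ on all good rows.

*Third phase.* Choose $A\subset[n]$ to minimize
$$\sum_f\operatorname{rank}\widehat{\mathbf Y}_f(A,:)+\frac R\Delta\,(n-|A|).\tag{8}$$
The set of good rows gives a value at most $2R$, and the scheme stops if the minimum is larger. Thus $n-|A|\le2\Delta$, and the pivot counts $\beta_j$ of $\mathcal Y(A,:,:)$ sum to at most $2R$.

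Let $A'$ be the set of good rows in $A$, so that $n-|A'|\le3\Delta$. Apply (F3) to $\mathcal Y(A,:,:)$ and restrict to $A'$. This shows that the arrays $S^\tau x_j$ with $\tau<\beta_j$ span $\mathbb U_J$ modulo the arrays vanishing on $A'$. By (F2), $\delta_J(\beta)\le3\mu r\Delta$.

Read each $j\in J$ on $W_0$ to depth $\beta_j+B$, at cost $O(Ln(\mu R+B|J|))$. By Lemma 3(b), the open set $C$ determines the other columns, and
$$|C|\le\frac{3\mu r\Delta}B=\frac{30\mu rNLR}{B^2}\le\frac{|J|^2}{2n}.$$
Since $B|J|=O(\sqrt{\mu NL}\,R)$, the three costs add up to the stated bound. □

**Proof of Theorem 3.** Apply Proposition 2 up to $N$ times, starting from $J=[n]$. With probability at least $9/10-o(1)$, the last set has size at most $n\,2^{-(2^N-1)}<1$, so it is empty. Back-substitution recovers every column. Since $N^{3/2}=O(\sqrt L)$, the total expected cost is $O(\mu rn^2\log^4n)$. □

## 4. Concluding remarks

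With one incoherent side, two phases complete a matrix almost optimally, while a third-order tensor requires polynomially more entries. We determined the two-phase complexity up to logarithms for $r=1$ and for $\log_2n\le r\le n/20$, and showed that $O(\log\log n)$ phases remove the loss. Our schemes use polynomially many exact arithmetic operations. They need only linear algebra, Prony's method and the minimization of the submodular function (8) [16].

Several questions remain. For fixed $r\ge2$, the exponents $5/2-1/(2r)$ and $5/2-1/(4r+2)$ do not meet. We do not know whether a bounded number of phases can attain $rn^2$ up to logarithms. Finally, the results concern exact recovery in the worst case. The hard tensors are ill-conditioned, and we claim neither stability under noise nor numerical performance for our schemes.

## Appendix A. Proof of technical lemmas

The halving arguments below adapt an idea from random sampling in matroids [17]. The canonical subspace in A.2 is chosen as in the Harder–Narasimhan filtration [18].

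### A.1. Proof of Lemma 1

Let $q_i$ be the number of positions of $\Gamma$ in row $i$. Assign to each row $i$ a collection of $L$ intervals of $q_i$ consecutive indices $o$, with all intervals disjoint. This uses at most $h/2$ indices. By (F1), the vectors $(\omega^{(h+o)k})_{k:(i,k)\in\Gamma}$ from any one interval of row $i$ form a basis of $\mathbb C^{q_i}$.

Reveal $\pi$ one interval at a time, and retain the indices with $\pi(o)\notin D$. Suppose that the vectors retained so far for row $i$ span a subspace of codimension $p$. Some $p$ vectors of its next interval complete the span. Each of them is discarded with conditional probability at most $(h/4)/(h/2)=1/2$. The expected codimension therefore halves with each interval.

Except with probability $\sum_iq_i2^{-L}\le n^{-5}$, we obtain disjoint sets $O_i$ of retained indices, with $O_i$ giving a basis for row $i$. The minor on the columns $\bigcup_iO_i$ is a polynomial in $\theta$ with algebraic coefficients. This polynomial is nonzero, because setting $\theta_{io}=\mathbf 1_{o\in O_i}$ makes the matrix block diagonal with invertible blocks. It cannot vanish at algebraically independent values. □

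### A.2. Proof of Lemma 2

Restrict $\mathbb U$ to the rows in $I$. For a subspace $\mathbb V$ of this restriction, let $a_{ik}(\mathbb V)$ be the dimension of its image on the window starting at $(i,k)$. Each $a_{ik}$ is monotone and satisfies
$$a_{ik}(\mathbb V+\mathbb V')+a_{ik}(\mathbb V\cap\mathbb V')\le a_{ik}(\mathbb V)+a_{ik}(\mathbb V').\tag{9}$$
With $k$ uniform on $\mathbb Z_n$, put
$$\varphi(\mathbb V)=\sum_{i\in I}\mathbb E_k\,a_{ik}(\mathbb V)-\dim\mathbb V .$$
This function takes finitely many values and also satisfies (9). Its minimizers are therefore closed under intersection, and there is a smallest one, $\mathbb V_*$. Since $\varphi(S\mathbb V)=\varphi(\mathbb V)$, the space $\mathbb V_*$ is shift-invariant.

The restriction of $\mathbb V_*$ to row $i$ is spanned by some number $\sigma_i$ of the characters $k\mapsto\omega^{fk}$. By (F1), $a_{ik}(\mathbb V_*)=\min\{s,\sigma_i\}$. From $\varphi(\mathbb V_*)\le\varphi(0)=0$ we get $\sum_i\min\{s,\sigma_i\}\le R$. Hence
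$$E(I,s)=\{i\in I:\sigma_i>s\}$$
has size at most $R/s$. In any other row of $I$, an element of $\mathbb V_*$ that vanishes on a window vanishes identically.

Suppose that $I=[n]$ and $s\ge\mu r$. Write $\mathbb V_*=\bigoplus_fV_f$ with $V_f\subset U_f$. Then
$$\dim\mathbb V_*=\sum_i\sum_f\|\mathbf P_{V_f}\mathbf e_i\|^2\le\sum_i\min\{\sigma_i,\mu r\}.$$
Thus $\varphi(\mathbb V_*)\ge0$, so $\mathbb V_*=0$ and $E(I,s)=\emptyset$.

It remains to show that every array vanishing on the pattern lies in $\mathbb V_*$. Put
$$\kappa(\mathbb V)=\dim(\mathbb V+\mathbb V_*)-\dim\mathbb V_*,\qquad\psi_i(\mathbb V)=\mathbb E_k\big[a_{ik}(\mathbb V+\mathbb V_*)-a_{ik}(\mathbb V_*)\big].$$
The functions $\psi_i$ are monotone. Since $\mathbb V_*$ minimizes $\varphi$, we have $\sum_i\psi_i\ge\kappa$.

Passing to the elements of $\mathbb V$ that vanish on the window at $(i,k)$ lowers $\kappa$ by $a_{ik}(\mathbb V)-a_{ik}(\mathbb V\cap\mathbb V_*)$. By (9), the mean of this decrease over $k$ is at least $\psi_i(\mathbb V)$.

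Impose one random window in each row in turn, and let $\mathbb V'$ be the final space. Every intermediate space contains $\mathbb V'$, so
$$\kappa(\mathbb V)-\mathbb E\kappa(\mathbb V')\ge\mathbb E\sum_i\psi_i(\mathbb V')\ge\mathbb E\kappa(\mathbb V').$$
Each such pass halves the expectation of $\kappa$. After $L$ passes, $\kappa=0$ except with probability $R2^{-L}\le n^{-4}$. □

### A.3. Proof of Lemma 3

(a) The observed vectors span a space of dimension at most $R$. Each open column supplies $s+1$ vectors that are independent of their predecessors. Each other column supplies at least $\tau_j$ such vectors.

(b) Restriction to $W_0$ is injective on $\mathbb U$, so every $z_j$ is zero. Let $k_i$ be the start of a window of $W_0$ in row $i$. The entries $x_j(i,k_i+\tau)$ with $0\le\tau\le d_j$ are known. For $u=1,2,\dots$, and for $j\in J\setminus C$ in increasing order, evaluate $S^{d_j-\tau_j+u}z_j=0$ at $(i,k_i)$. By the choice of the order in (4), this expresses $x_j(i,k_i+d_j+u)$ through entries already found and entries of columns in $C$. All columns in $J$ are recovered in this way.

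Finally, suppose that $d_j\ge\beta_j+s$ for all $j$. The pairs with $\tau<\beta_j$ precede all pairs with $\tau\ge d_j-s$. Each open column has $s+1$ pairs of the latter kind, and each of their vectors is independent of all its predecessors. Therefore $(s+1)|C|\le\delta_J(\beta)$. □
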